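# Solving BSDEs by local averaging. A note on the number of points per window and on the term created by the regularising function

Claude

*Autonomous unpublished manuscript*

This note is about the local averaging operator $\mathcal P$ of Gobet and Labart [9], which their algorithm for BSDEs [8] applies at each Picard iteration. It is a Nadaraya–Watson ratio on random points, multiplied by a regularising function $g$ which switches it off where points are scarce. Let $h_t$ and $h$ be the bandwidths in time and space, and $N$ the mean number of points in a volume $h_th^d$. The error bound of [9] tends to $0$ only if $Nh^2\to\infty$, and the analysis of [8] is for bounded drivers. We ask what the iterations compute when $N$ is smaller.

We assume an elliptic diffusion with bounded Lipschitz coefficients, a bounded Lipschitz terminal condition and a Lipschitz driver. We also assume that $h_t\le h^2\to0$, that $N$ and the sampling box tend to infinity, and that the Monte Carlo and Euler errors are $o(h)$. With an explicit constant $I$ depending on the kernel, the answer is as follows.

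- For the class of drivers of growth $|z|^\alpha$, $0<\alpha\le1$, we give a necessary and sufficient condition for consistency. The threshold is $N\sim(\alpha/I)\log(1/h)$. For bounded drivers, $N\to\infty$ is enough.
- At the threshold, if the driver is asymptotically homogeneous in $z$, the iterations converge to the solution of *another* BSDE, whose driver contains an explicit additional term $\gamma\kappa(t,x)|y|^\alpha$. For $\alpha<1$ we assume that this BSDE has a solution bounded away from $0$.
- For bounded drivers, a non-zero solution and a large enough box, convergence of the gradient in the $L^2$-norm of [9] has the threshold $N\sim(2/I)\log(1/h)$.
- A small change in the scheme makes it consistent for all Lipschitz drivers whenever $N\to\infty$.

The closest earlier results are those of [8, 9]. Labart and Lelong [10] report that kernel operators are sensitive to the bandwidths in this algorithm, and use least squares instead. Recent bounds on derivatives of smoothers built on random points [2, 12] concern one application of the smoother. We know of no earlier necessary condition for the iterations, nor of a description of their limit when they fail.

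The additional term is analogous to the "strange term" of Cioranescu and Murat [6], the under-populated windows playing the part of the holes. Describing concentrations by a recession function is classical [7]. Section 3.3 uses the tilting method of Bahadur and Ranga Rao [3] and, as in Biermé and Desolneux [5], the joint transform of a shot noise and its gradient.

## 1 Definitions

We use the following notation.

- $Q=[0,T]\times\mathbb R^d$ has points $z=(t,x)$ and $\zeta=(s,\xi)$, and $|z-z'|_*=|x-x'|_\infty\vee|t-t'|^{1/2}$.
- For fixed $\beta,\mu>0$, $\omega(z)=e^{\beta t-\mu|x|}$ and $\|v\|_1=\int_Q\omega|v|$. Changing $\beta$ gives an equivalent norm.
- The sample size $n$ is always large. The constants $C,c>0$ do not depend on $n$ or on the iteration $k$. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform in $k$.
- $\rho_n$ denotes any deterministic function on $Q$, independent of $k$, such that $\|\rho_n\|_1\to0$.

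**Definition 1.1 (Operator $\mathcal P$).** Let $B=[-a,a]^d$, of volume $\lambda(B)$, and let $\zeta_i=(T_i,X_i)$, $1\le i\le n$, be independent and uniform on $[0,T]\times B$. Let $K(t,x)=K_t(t)K_x(x)$. The factors are even, non-negative, of integral $1$, and supported in $[-1,1]$ and $[-1,1]^d$; $K_t$ is bounded and $K_x\in C^1(\mathbb R^d)$. Put

$$\bar z_i=(\bar t_i,\bar x_i)=\Big(\frac{t-T_i}{h_t},\frac{x-X_i}{h}\Big),\quad S(z)=\sum_iK(\bar z_i),\quad N=\frac{nh_th^d}{T\lambda(B)},\quad\theta=2^{-d-1}.$$

For data $y=(y_i)$,

$$\mathcal Py(z)=g\Big(\frac{S(z)}{\theta N}\Big)\frac{\sum_iK(\bar z_i)y_i}{S(z)},$$

with value $0$ if $S(z)=0$. Here $g(r)=2r^2-r^4$ on $[0,1]$ and $g=1$ on $[1,\infty)$. For a function $v$, $\mathcal Pv$ uses $y_i=v(\zeta_i)$. We write $\Lambda=\mathcal P1=g(S/\theta N)$.

This is the operator of [9, Definition 1.1], with $h=h_x$ and $N=1/(T\lambda(B)\delta_n)$.

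**Hypothesis 1.** The diffusion $dX=b(t,X)dt+\sigma(t,X)dW$ has coefficients which are bounded and Lipschitz on $Q$, and $\sigma\sigma^*$ is uniformly elliptic. The terminal condition $\Phi$ is bounded and Lipschitz.

The norm of $H^\mu_{\beta,X}$ used in [9] is
$$\|v\|_H^2=\int_0^Te^{\beta s}\int_{\mathbb R^d} e^{-\mu|x|}\,\mathbb E|v(s,X^{0,x}_s)|^2\,dx\,ds.$$

**Definition 1.2 (Drivers and solutions).** For $0\le\alpha\le1$, $\mathcal F_\alpha$ is the set of measurable functions $f(z,y,q)$ on $Q\times\mathbb R\times\mathbb R^d$ which are Lipschitz in $(y,q)$ uniformly in $z$ and satisfy $|f(z,0,q)|\le C(1+|q|)^\alpha$. Put

$$U(z)=\mathbb E\,\Phi(X_T^{t,x}),\qquad\mathcal RF(z)=\mathbb E\int_t^TF(s,X_s^{t,x})\,ds .$$

A *solution* for the driver $f$ is a bounded function $u$, with bounded gradient $\partial_xu$, such that $u=U+\mathcal R[f(\cdot,u,\partial_xu)]$.

For $f\in\mathcal F_1$ there is exactly one solution (Lemma 3.1), denoted by $u$. The BSDE is solved by $Y_t=u(t,X_t)$, $Z_t=(\partial_xu\,\sigma)(t,X_t)$. We have absorbed $\sigma$ into the driver.

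**Definition 1.3 (The scheme).** Let $u^0=0$ and

$$F^k=f(\cdot,u^k,\partial_xu^k),\qquad v^k=U+\mathcal RF^k,\qquad u^{k+1}=\mathcal P^kv^k+\mathcal P^ke^k. \tag{1.1}$$

The operator $\mathcal P^k$ is built on a sample $\mathcal A_k$ independent of all previous steps. The variable $e_i^k$ is the error made in evaluating $v^k$ at the $i$-th point. We say that the scheme *converges to* $w$ if

$$\mathcal E_k(w):=\mathbb E\big\|\,|u^k-w|+1\wedge|\partial_xu^k-\partial_xw|\,\big\|_1\to0\qquad\text{as }n,k\to\infty .$$

In [8] the evaluations use Monte Carlo simulation of an Euler scheme, with $u^k$ as control variate. We only assume a bound on their errors, and do not study their cost. The case $e^k=0$ is allowed.

**Hypothesis 2.** As $n\to\infty$, we have $h\to0$, $h_t\le h^2$, $a\to\infty$ and $N\to\infty$. Moreover $\mathbb E(|e_i^k|^2\mid\mathcal A_k)\le\eta^2$ for all $i,k$, where $\eta/h\to0$.

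**Definition 1.4 (Constants of the kernel).** Let $\tau>0$ be the unique solution of $\int Ke^{-\tau K}=\theta$, integrals being over $\mathbb R^{1+d}$. Put

$$I=\int(1-e^{-\tau K})-\tau\theta>0,\qquad\varsigma^2=\int K^2e^{-\tau K},\qquad\Sigma=\int\partial_xK\otimes\partial_xK\,e^{-\tau K}.$$

Let $\mathcal G$ be a centred Gaussian vector with the positive definite covariance $\Sigma$. For $\alpha\ge0$, set

$$\gamma_n(\alpha)=\frac{\Gamma(\alpha+1)}{\tau\varsigma\sqrt{2\pi N}}\Big(\frac{8}{\tau\theta^2hN^{3/2}}\Big)^{\alpha}e^{-IN}.$$

**Remark 1.5.** We always have $\gamma_n(0)\to0$. For $\alpha>0$, $\gamma_n(\alpha)\to0$ if and only if

$$IN-\alpha\log\frac1h+\frac{3\alpha+1}2\log\log\frac1h\longrightarrow+\infty .$$

## 2 Main results

Hypotheses 1 and 2 are assumed in all statements.

**Proposition 2.1 (Threshold).** *Let $0\le\alpha\le1$. The scheme converges to $u$ for every $f\in\mathcal F_\alpha$ and every bounded Lipschitz $\Phi$ if and only if $\gamma_n(\alpha)\to0$. More precisely:*

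*(i) If $f\in\mathcal F_\alpha$ and $\gamma_n(\alpha)\to0$, then $\mathcal E_k(u)\le C2^{-k}+o(1)$.*

*(ii) If $\alpha>0$, $f=|q|\wedge|q|^\alpha$ and $\Phi=1$, then $u=1$ and, for all $k\ge1$,*
$$\mathbb E\|u^k-1\|_1+\mathbb E\|u^{k+1}-1\|_1\ge c\,\gamma_n(\alpha)-o(1).$$

**Proposition 2.2 (Limit at the threshold).** *Let $0<\alpha\le1$, $f\in\mathcal F_\alpha$ and $\gamma_n(\alpha)\to\gamma\in(0,\infty)$. Assume that for each $z$ the limit*
$$f^\infty(z,q)=\lim_{r\to\infty}r^{-\alpha}f(z,0,rq)$$
*exists uniformly on $|q|=1$. Put $\kappa(z)=\mathbb Ef^\infty(z,\mathcal G)$, and consider the driver*

$$f(z,y,q)+\gamma\,\kappa(z)\,|y|^\alpha. \tag{2.1}$$

*If $\alpha=1$, let $w$ be its unique solution. If $\alpha<1$, assume that it has a solution $w$ with $\inf_Q|w|>0$. Then the scheme (1.1), run with the driver $f$, satisfies*
$$\mathcal E_k(w)\le C2^{-k}+o(1).$$

**Proposition 2.3 (Error in the norm of [9]).** *Let $f\in\mathcal F_0$ be bounded, and assume $a^{d-1}e^{-\mu a}/h\to0$. As $n,k\to\infty$,*

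$$\mathbb E\|u^k-u\|_H^2+\mathbb E\|\partial_xu^k-\partial_xu\|_H^2=\gamma_n(2)\big(\operatorname{tr}\Sigma\;\|u\|_H^2+o(1)\big)+o(1).$$

*If $u\not\equiv0$, this error therefore tends to $0$ if and only if $\gamma_n(2)\to0$.*

**Proposition 2.4 (Modified scheme).** *In the definition of $F^{k+1}$, replace $\partial_xu^{k+1}$ by $\mathbf 1_{\{S\ge\theta N\}}\partial_xu^{k+1}$, where $S$ is built on $\mathcal A_k$. Then $\mathcal E_k(u)\le C2^{-k}+o(1)$ for every $f\in\mathcal F_1$.*

Propositions 2.1 and 2.2 are proved in Sections 4 and 5, and the last two in Section 6. From now on we drop the superscript $k$ from $\mathcal P$.

**Remark 2.5.** Take $f=|q|$ and $\Phi=1$. The BSDE has the solution $Y=1$, $Z=0$. If $\gamma_n(1)\to\gamma>0$, the scheme converges instead to
$$w(t,x)=\exp\big(\gamma\,\mathbb E|\mathcal G|\,(T-t)\big).$$

More generally, let $\alpha=1$ and let $f$ be convex in $q$. Then $f^\infty$ exists and $f^\infty(z,q)+f^\infty(z,-q)\ge0$, with equality for all $q$ only if $f(z,0,\cdot)$ is affine. Hence $\kappa(z)>0$ except in the affine case. For example, with lending and borrowing rates $r<R$ and one log-price, the driver is affine plus $(R-r)(q-y)^+$, and $\kappa=(R-r)\sqrt{\Sigma/2\pi}$.

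**Remark 2.6.** The quantity $a^{d-1}e^{-\mu a}/h$ is one of the terms of the bound in [9, Proposition 2.1]. With $h_t=h^2$, that bound needs $n\gg T\lambda(B)h^{-d-4}$. The threshold in Proposition 2.3 is $n\sim\frac2IT\lambda(B)h^{-d-2}\log(1/h)$.

## 3 Properties of $\mathcal R$, $\mathcal P$ and $\Lambda$

The window of $z$ and the boundary layer are

$$\mathcal W(z)=\{\zeta\in Q:|s-t|\le h_t,\ |\xi-x|_\infty\le h\},$$
$$L=\{t<h_t\}\cup\{t>T-h_t\}\cup\{\,\big||x|_\infty-a\big|\le h\}.$$

A point $z\notin L$ with $|x|_\infty<a$ is called *inner*. The windows of the other points of $Q\setminus L$ contain no sample point. Every compact subset of $(0,T)\times\mathbb R^d$ is eventually made of inner points. Moreover

$$h^{-1}\|\mathbf 1_L\|_1\le C(h+a^{d-1}e^{-\mu a})\to0. \tag{3.1}$$

We measure the error on $v^k$ by means of the subadditive operators

$$\mathcal Ov(z)=\frac1{h_th^d}\int_{\mathcal W(z)}|v(\zeta)-v(z)|\,d\zeta,\qquad\mathcal Mv=(1+h^{-1}\mathbf 1_L)|v|+h^{-1}\mathcal Ov .$$

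A bounded function $w$ is called *regular* if $|w(z')-w(z)|\le C|z'-z|_*$ and if, at each $z$ with $t<T$,
$$w(z')=w(z)+\partial_xw(z)\cdot(x'-x)+o(|z'-z|_*)\qquad\text{as }z'\to z.$$

### 3.1 Bounds for $\mathcal R$

Let $p(z,\zeta)$ be the transition density of $X$, set to $0$ for $s\le t$. For $t<s$ it is $C^{1,2}$ in $z$, and

$$|\partial_t^i\partial_x^jp|\le C(s-t)^{-\frac{d+2i+j}2}e^{-c\frac{|x-\xi|^2}{s-t}}\quad(2i+j\le2),\qquad p\ge c(s-t)^{-\frac d2}e^{-C\frac{|x-\xi|^2}{s-t}}. \tag{3.2}$$

See [11, Chapter IV, §13] for the upper bounds and [1] for the lower bound. In particular, the weight defining $\|\cdot\|_H$ lies between two constant multiples of $\omega$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\epsilon\le T$, let $\mathcal R_\epsilon$ have the kernel $p_\epsilon=p\,\chi((s-t)/\epsilon)$, so that $\mathcal R_T=\mathcal R$. This kernel satisfies the upper bounds (3.2) uniformly in $\epsilon$. The kernel $\bar p=p-p_\epsilon$ satisfies

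$$|\partial_t^i\partial_x^j\bar p|\le C_\epsilon e^{-|x-\xi|},\qquad2i+j\le2. \tag{3.3}$$

With a small enough $c>0$, put

$$\mathcal J_\epsilon F(z)=\int_Q\mathbf 1_{\{0<s-t\le3\epsilon\}}(s-t)^{-\frac{d+1}2}e^{-c\frac{|x-\xi|^2}{s-t}}|F(\zeta)|\,d\zeta .$$

**Lemma 3.1.** *Let $F$ be bounded. With $C$ independent of $\epsilon$ and $F$, we have $|\mathcal R_\epsilon F|+|\partial_x\mathcal R_\epsilon F|\le C\mathcal J_\epsilon F$ and*

$$|\mathcal R_\epsilon F(z')-\mathcal R_\epsilon F(z)|\le C|z-z'|_*\big(\mathcal J_\epsilon F(z)+\mathcal J_\epsilon F(z')\big). \tag{3.4}$$

*The function $U+\mathcal RF$ is regular, and every $f\in\mathcal F_1$ has a unique solution.*

*Proof.* The first bound follows from (3.2). For (3.4), put $r=|z-z'|_*$. If $s-t\le4r^2$, then $s-t'\le5r^2$, and we bound $p_\epsilon(z,\zeta)$ and $p_\epsilon(z',\zeta)$ separately by (3.2). If $s-t>4r^2$, every $z''$ on the segment $[z,z']$ satisfies
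$$\tfrac34(s-t)\le s-t''\le\tfrac54(s-t),\qquad|x''-\xi|^2\ge\tfrac12|x-\xi|^2-dr^2 .$$
The mean value theorem then bounds the difference of the kernels by $Cr$ times the kernel of $\mathcal J_\epsilon$ at $z$.

Since $\mathcal J_\epsilon F\le C\sqrt\epsilon\|F\|_\infty$, the Lipschitz constant of $\mathcal R_\epsilon F$ for $|\cdot|_*$ is at most $C\sqrt\epsilon\|F\|_\infty$. By (3.3), $(\mathcal R-\mathcal R_\epsilon)F$ is regular. Letting $\epsilon\to0$ shows that $\mathcal RF$ is regular. The function $U$ is $C^{1,2}$ for $t<T$, and it is Lipschitz for $|\cdot|_*$ by the usual $L^2$ estimates on the flow of $X$. So $U$ is regular too.

Finally, the map $F\mapsto f(\cdot,U+\mathcal RF,\partial_x(U+\mathcal RF))$ has Lipschitz constant $C\beta^{-1/2}$ for the norm $\sup e^{\beta t}|F|$. It is a contraction for large $\beta$. ∎

**Lemma 3.2.** *If $\beta h_t\le1$, then $\|\mathcal M\mathcal R_\epsilon F\|_1\le C(\epsilon\wedge\beta^{-1})^{1/2}\|F\|_1$ for bounded $F$, with $C$ independent of $\beta$, $\epsilon$ and $F$.*

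*Proof.* We have $\omega(z)\le\omega(\zeta)e^{-\beta(s-t)}e^{\mu|x-\xi|}$, and the last factor is absorbed by the Gaussian factor after halving $c$. Fubini's theorem gives

$$\|\mathcal J_\epsilon F\|_1\le C\|F\|_1\int_0^{3\epsilon}r^{-1/2}e^{-\beta r}dr\le C(\epsilon\wedge\beta^{-1})^{1/2}\|F\|_1 .$$

This bounds $\|\mathcal R_\epsilon F\|_1$. It also bounds $h^{-1}\|\mathcal O\mathcal R_\epsilon F\|_1$, by (3.4) and because $\omega$ varies by a bounded factor on a window.

It remains to treat $h^{-1}\mathbf 1_L\mathcal R_\epsilon F$. The spatial part of $L$ lies in $2d$ slabs of width $2h$. The integral in $x$ of the Gaussian bound for $p$ over a slab is at most $Ch(s-t)^{-1/2}$, which leads to the same integral in $r$. The two time layers give the factor $Ch^{-1}(h_t\wedge\epsilon\wedge\beta^{-1})$. This is at most $C(\epsilon\wedge\beta^{-1})^{1/2}$, since $h_t\le h^2$. ∎

**Lemma 3.3.** *Let $\Psi_n$ be almost surely bounded random functions with $\mathbb E|\Psi_n|\le C(1+h^{-1}\mathbf 1_L)$. Assume that $\mathbb E|\int\varphi\Psi_n|\to0$ for every bounded measurable $\varphi$ with compact support in $(0,T)\times\mathbb R^d$. Then $\mathbb E\|\mathcal M\mathcal R\Psi_n\|_1\to0$.*

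*Proof.* By (3.1) and Lemma 3.2, $\mathbb E\|\mathcal M\mathcal R_\epsilon\Psi_n\|_1\le C\sqrt\epsilon$. It is therefore enough to treat $w_n=(\mathcal R-\mathcal R_\epsilon)\Psi_n$ for fixed $\epsilon$.

The quantity $h^{-1}\int_Le^{-|x-\xi|}d\zeta$ is bounded uniformly in $x$, and tends to $0$ for each $x$. By (3.3), $\mathbb E(|w_n|+|\partial_xw_n|)\le C_\epsilon$. This expectation also tends to $0$ at each $z$. To see it, apply the assumption to the restrictions of $\bar p(z,\cdot)$ and $\partial_x\bar p(z,\cdot)$ to a compact set, and let that set exhaust $(0,T)\times\mathbb R^d$.

Taylor's formula and (3.3) give $h^{-1}\mathbb E\,\mathcal Ow_n\le C\,\mathbb E|\partial_xw_n|+C_\epsilon h$. Dominated convergence and (3.1) end the proof. ∎

### 3.2 Bounds for $\mathcal P$

Let $m$ be the number of sample points in $\mathcal W(z)$. It is binomial with mean at most $2^{d+1}N$, so every moment of $m/N$ is bounded. Put $V=\sum_i\partial_xK(\bar z_i)$ and $G(r)=g(r)/r$. The function $G$ is $C^1$ on $[0,\infty)$, and $G,G'$ are bounded. We have

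$$h\,\partial_x\mathcal Py=\frac{G(S/\theta N)}{\theta N}\sum_i\partial_xK(\bar z_i)y_i+\frac{G'(S/\theta N)}{(\theta N)^2}\,V\sum_iK(\bar z_i)y_i, \tag{3.5}$$

and therefore

$$|\mathcal Py|+h|\partial_x\mathcal Py|\le\frac CN\Big(1+\frac mN\Big)\sum_{\zeta_i\in\mathcal W(z)}|y_i|. \tag{3.6}$$

We separate the derivative of the regularising factor by writing

$$\partial_x\mathcal Pv=v\,\partial_x\Lambda+\mathcal Dv .$$

Thus $\mathcal Dv(z)$ is the gradient at $z$ of $\mathcal P$ applied to the data $v(\zeta_i)-v(z)$.

**Lemma 3.4.** *For $j=1,2$ and a bounded deterministic $v$,*

$$\mathbb E|\mathcal Pv(z)|^j\le\frac C{h_th^d}\int_{\mathcal W(z)}|v|^j,\qquad\mathbb E|\mathcal Dv(z)|^j\le\frac{Ch^{-j}}{h_th^d}\int_{\mathcal W(z)}|v-v(z)|^j,$$

*with $C$ independent of $v$. In particular $\mathbb E(|\mathcal Pv|+|\mathcal Dv|)\le C\mathcal Mv$. Moreover $\mathbb E(|\mathcal Pe^k|^2+|\partial_x\mathcal Pe^k|^2)\le C\eta^2/h^2$.*

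*Proof.* By the Cauchy–Schwarz inequality, the $j$-th power of the right side of (3.6) is at most $CN^{-1}(1+m/N)^3\sum_{\zeta_i\in\mathcal W(z)}|y_i|^j$. Given $\zeta_i$, the moments of $m/N$ remain bounded. Since $n/(NT\lambda(B))=1/(h_th^d)$, the first two bounds follow. For the last one, condition on $\mathcal A_k$. ∎

**Lemma 3.5.** *If $w$ is regular, then $\mathbb E(|\mathcal Pw-w|^j+|\mathcal Dw-\partial_xw|^j)\le\rho_n$ for $j=1,2$.*

*Proof.* By (3.6), $|\mathcal Pw|+|\mathcal Dw|\le C(1+m/N)^2$. It is thus enough to prove convergence in probability at a fixed $z$ with $0<t<T$.

For $\psi$ bounded and supported in $[-1,1]^{1+d}$, the variable $N^{-1}\sum_i\psi(\bar z_i)$ has mean $\int\psi$ and variance $O(1/N)$. Hence $S/N\to1$, $V/N\to0$, and $\mathcal Pw=w\Lambda+O(h)\to w$.

Put $q=\partial_xw(z)$. On the window, $w(\zeta_i)-w(z)=-h\,q\cdot\bar x_i+o(h)$ uniformly. Inserting these data in (3.5) and using $G(1/\theta)=\theta$, we get $\mathcal Dw(z)\to-\int(q\cdot x)\,\partial_xK=q$. ∎

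### 3.3 Study of $\partial_x\Lambda$

We have

$$\partial_x\Lambda=\frac{g'(S/\theta N)}{\theta Nh}\,V,\qquad|\partial_x\Lambda|\le\frac{Cm}{Nh}\,\mathbf 1_{\{S<\theta N\}}. \tag{3.7}$$

The law of $\partial_x\Lambda(z)$ is the same at all inner points, and there $\mathbb P(S<\theta N)\le C/N$ by Chebyshev's inequality. We write $\mathbb P^*,\mathbb E^*$ when the sample is replaced by a Poisson process of intensity $n/(T\lambda(B))$.

**Lemma 3.6.** *Let $A$ be the union of one or two windows of inner points, and $m_A$ the number of points in $A$. Let $\Xi$ be a function of the set of these points, with $|\Xi|\le Ch^{-2}(1+m_A/N)^2$. Then $|\mathbb E\,\Xi-\mathbb E^*\Xi|\le Ch^{1/4}$.*

*Proof.* The variable $m_A$ is binomial with parameters $n$ and $\pi_A\le Ch_th^d\le Ch^3$. Its total variation distance to the Poisson law of the same mean is at most $\pi_A$ [4, Theorem 1]. Given their number, the points are independent and uniform in both models. The two configurations can thus be coupled so as to differ with probability at most $\pi_A$. Hölder's inequality gives the bound $Ch^{-2}\pi_A^{3/4}\le Ch^{1/4}$. ∎

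**Proposition 3.7.** *Let $0<\alpha\le2$, and let $\psi:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous of degree $\alpha$. At inner points,*

$$\mathbb E\,\psi(\partial_x\Lambda)=\gamma_n(\alpha)\big(\mathbb E\,\psi(\mathcal G)+o(1)\big)+o(1).$$

*Proof.* By Lemma 3.6 we may work under $\mathbb P^*$. The $\bar z_i$ then form a Poisson process of intensity $N$ on $[-1,1]^{1+d}$. Let $\mathbb Q$ be the law of the Poisson process of intensity $Ne^{-\tau K}$ on this cube, and put $D=\theta N-S$. Then

$$\frac{d\mathbb P^*}{d\mathbb Q}=\exp\Big(\tau S-N\int(1-e^{-\tau K})\Big)=e^{-IN-\tau D}.$$

Since $g'(r)=4r(1+r)(1-r)$ on $[0,1]$, we have
$$g'(S/\theta N)^\alpha=(8D_+/\theta N)^\alpha\big(1+O(D_+/N)\big).$$
With $\varphi_\alpha(y)=y_+^\alpha e^{-\tau y}$, formula (3.7) gives

$$\mathbb E^*\psi(\partial_x\Lambda)=\Big(\frac8{\theta^2hN^{3/2}}\Big)^\alpha e^{-IN}\,\mathbb E_{\mathbb Q}\Big[\big(\varphi_\alpha(D)+O(N^{-1})\varphi_{\alpha+1}(D)\big)\,\psi\Big(\frac V{\sqrt N}\Big)\Big]. \tag{3.8}$$

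We claim that, for every $\alpha>0$ and $\ell\in\mathbb R^d$,

$$\sqrt N\,\mathbb E_{\mathbb Q}\big[\varphi_\alpha(D)e^{\ell\cdot V/\sqrt N}\big]\longrightarrow\frac{\Gamma(\alpha+1)}{\tau^{\alpha+1}\varsigma\sqrt{2\pi}}\;e^{\ell\cdot\Sigma\ell/2}. \tag{3.9}$$

The Fourier transform $\hat\varphi_\alpha(r)=\Gamma(\alpha+1)(\tau+ir)^{-\alpha-1}$ is integrable. By Fourier inversion and the exponential formula for Poisson processes, the left side of (3.9) equals $\frac{\sqrt N}{2\pi}\int\hat\varphi_\alpha(r)e^{A_N(r)}dr$, where

$$A_N(r)=N\int(e^{-irK}-1+irK)e^{-\tau K}+N\int e^{-irK}\Big(\cosh\frac{\ell\cdot\partial_xK}{\sqrt N}-1\Big)e^{-\tau K}.$$

Here we used the definition of $\tau$, and the fact that $K$ is even and $\partial_xK$ is odd in $x$.

The second term is bounded uniformly in $r$ and $N$. The real part of the first is $-N\int(1-\cos rK)e^{-\tau K}$, which is at most $-cN(r^2\wedge1)$. For small $r$ this follows from Taylor's formula. For the other $r$, note that the image under $K$ of the measure $e^{-\tau K}\mathbf 1_{\{\partial_xK\ne0\}}dz$ is non-zero and absolutely continuous. The integral is therefore positive for $r\ne0$, and it has a positive lower limit at infinity by the Riemann–Lebesgue lemma.

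The range $|r|>1$ thus contributes $O(\sqrt Ne^{-cN})$. On $|r|\le1$, substitute $r=r'/\sqrt N$. Since $A_N(r'/\sqrt N)\to-\varsigma^2r'^2/2+\ell\cdot\Sigma\ell/2$, dominated convergence proves (3.9).

By (3.9), the finite measures $\sqrt N\,\mathbb E_{\mathbb Q}[\varphi_\alpha(D)\mathbf 1_{\{V/\sqrt N\in\cdot\}}]$ converge weakly to a multiple of the law of $\mathcal G$, and their exponential moments stay bounded. The integrals of $\psi$ and $|\psi|$ therefore converge. We use this with $\alpha$ and $\alpha+1$ in (3.8), and obtain the result. ∎

Set $|q|^0=\mathbf 1_{\{q\ne0\}}$. From (3.7) and Proposition 3.7 we get, for $0\le\alpha\le1$ and uniformly on $Q$,

$$\mathbb E|\partial_x\Lambda|^\alpha\le C\gamma_n(\alpha)+o(1)+Ch^{-1}\mathbf 1_L,\qquad\mathbb P(\partial_x\Lambda\ne0)\le C/N+\mathbf 1_L. \tag{3.10}$$

## 4 Proof of Proposition 2.1

### 4.1 Study of $\mathbb E\|\mathcal M(v^k-w)\|_1$

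Let $f\in\mathcal F_\alpha$, and let $w=U+\mathcal RF$ with $F$ bounded and deterministic. By Lemma 3.1, $w$ is regular. We have

$$\begin{aligned}u^{k+1}-w&=\mathcal P(v^k-w)+(\mathcal Pw-w)+\mathcal Pe^k,\\ \partial_xu^{k+1}-\partial_xw-v^k\partial_x\Lambda&=\mathcal D(v^k-w)+(\mathcal Dw-\partial_xw)+\partial_x\mathcal Pe^k.\end{aligned} \tag{4.1}$$

Let $\Theta^k$ be the sum of the moduli of the two left sides. Since $v^k$ is independent of $\mathcal A_k$, Lemmas 3.4 and 3.5 give

$$\mathbb E\,\Theta^k\le C\,\mathbb E\,\mathcal M(v^k-w)+\rho_n. \tag{4.2}$$

Put $f_w=f(\cdot,w,\partial_xw)$ and $H(z,q)=f(z,w(z),\partial_xw(z)+q)-f_w(z)$. The Lipschitz and growth conditions give

$$|F^{k+1}-f_w-H(\cdot,v^k\partial_x\Lambda)|\le C\Theta^k,\qquad|H(z,q)|\le C|q|^\alpha. \tag{4.3}$$

**Lemma 4.1.** *Let $F_n$ be an almost surely bounded function on $Q$, built from $\mathcal A_k$ in the same way for all $k$. Assume that*

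$$\mathbb E|F^{k+1}-F_n|\le C\,\mathbb E\,\mathcal M(v^k-w)+\rho_n\ \text{ on }Q,\qquad\mathbb E\|\mathcal M\mathcal R(F_n-F)\|_1\to0. \tag{4.4}$$

*Then $\Delta_k:=\mathbb E\|\mathcal M(v^k-w)\|_1$ and $\mathcal E_k(w)$ are at most $C2^{-k}+o(1)$.*

*Proof.* We have $v^{k+1}-w=\mathcal R(F^{k+1}-F_n)+\mathcal R(F_n-F)$. The first bound in (4.4) is pointwise, so its constant does not involve $\beta$. Lemma 3.2 gives $\Delta_{k+1}\le C\beta^{-1/2}\Delta_k+o(1)$, with $C$ independent of $\beta$.

Since the norms are equivalent, we may fix $\beta$ such that $C\beta^{-1/2}\le\frac12$. As $F^0$ is bounded, $\Delta_0\le C$, and the bound on $\Delta_k$ follows. Finally,
$$\mathcal E_{k+1}(w)\le\mathbb E\|\Theta^k\|_1+\|\mathbb P(\partial_x\Lambda\ne0)\|_1\le C\Delta_k+o(1)$$
by (4.2) and (3.10). ∎

### 4.2 Upper bound

We take $w=u$ and $F_n=F=f_u$. By independence, (4.3), (3.10) and (3.1), the assumption $\gamma_n(\alpha)\to0$ gives

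$$\mathbb E|H(\cdot,v^k\partial_x\Lambda)|\le C\big(1+\mathbb E|v^k-u|\big)\,\mathbb E|\partial_x\Lambda|^\alpha\le C\,\mathbb E\,\mathcal M(v^k-u)+\rho_n .$$

With (4.2) and (4.3), this proves (4.4). Lemma 4.1 gives (i).

### 4.3 Lower bound

Let $f=|q|\wedge|q|^\alpha$ and $\Phi=1$. This driver is $1$-Lipschitz and non-decreasing in $|q|$, and $f(q)\ge|q|^\alpha-\mathbf 1_{\{q\ne0\}}$. Since $v^k=1+\mathcal RF^k\ge1$,

$$F^{k+1}\ge|\partial_x\Lambda|^\alpha-\mathbf 1_{\{\partial_x\Lambda\ne0\}}-|\mathcal Dv^k|-|\partial_x\mathcal Pe^k| .$$

At inner points, Proposition 3.7 and Lemma 3.4 therefore give

$$\mathbb EF^{k+1}+Ch^{-1}\mathbb E\,\mathcal O\mathcal RF^k\ge c\gamma_n(\alpha)-o(1).$$

We integrate over $[T/2,3T/4]\times[-1,1]^d$. On this set, $\mathcal O\mathcal RF^k$ depends only on the values of $F^k$ at times greater than $T/4$. With $M_k=\mathbb E\|F^k\mathbf 1_{\{t\ge T/4\}}\|_1$, Lemma 3.2 yields

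$$M_k+M_{k+1}\ge c\gamma_n(\alpha)-o(1),\qquad k\ge0. \tag{4.5}$$

We now compare $M_k$ with the error. Let $z$ be inner. The variable $S-K(\bar z_i)$ is independent of $\zeta_i$, and lies in $[N/2,2N]$ with probability at least $\frac12$. In that case $\Lambda=1$ and $S\le3N$. Hence, for a deterministic $v\ge0$,

$$\mathbb E\,\mathcal Pv(z)\ge\frac1{6h_th^d}\int K\Big(\frac{t-s}{h_t},\frac{x-\xi}h\Big)v(\zeta)\,d\zeta .$$

Integrating over the inner points gives $\mathbb E\|\mathcal Pv\|_1\ge c\|v\mathbf 1_{Q'}\|_1$, where $Q'=[T/16,T/8]\times[1-a,a-1]^d$.

The function $F^k(\zeta)$ vanishes for $|\xi|_\infty>a+1$. If $|\xi|_\infty\le a+1$, the box $[1-a,a-1]^d$ contains a unit cube at bounded distance from $\xi$. The lower bound in (3.2) then gives $\int_{Q'}\omega(z)p(z,\zeta)dz\ge c\,\omega(\zeta)$ for $s\ge T/4$. It follows that $\mathbb E\|\mathcal P\mathcal RF^k\|_1\ge cM_k$.

Since $u^{k+1}-1=\mathcal P\mathcal RF^k+(\mathcal P1-1)+\mathcal Pe^k$, Lemmas 3.4 and 3.5 give

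$$\mathbb E\|u^{k+1}-1\|_1\ge cM_k-o(1). \tag{4.6}$$

### 4.4 Conclusion

Inequalities (4.5) and (4.6) prove (ii). For $\alpha>0$, the equivalence follows from (i) and (ii). For $\alpha=0$, it follows from (i), because $\gamma_n(0)\to0$. ∎

## 5 Proof of Proposition 2.2

The function $f^\infty(z,\cdot)$ is continuous and positively homogeneous of degree $\alpha$, and $|f^\infty(z,q)|\le C|q|^\alpha$. So $\kappa$ is bounded, and for $\alpha=1$ the driver (2.1) belongs to $\mathcal F_1$. We check (4.4) with

$$F=f_w+\gamma\kappa|w|^\alpha,\qquad F_n=f_w+H_n,\qquad H_n(z)=f^\infty\big(z,w(z)\,\partial_x\Lambda(z)\big).$$

Throughout this section, (3.10) gives $\mathbb E|\partial_x\Lambda|^\alpha\le C(1+h^{-1}\mathbf 1_L)$.

### 5.1 Bound for $\mathbb E|F^{k+1}-F_n|$

Since $|H(z,q)-f(z,0,q)|\le C$, the functions
$$\epsilon_R(z)=\sup_{|q|\ge R}|q|^{-\alpha}|H(z,q)-f^\infty(z,q)|$$
tend pointwise to $0$ as $R\to\infty$. They are uniformly bounded, and

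$$|H(z,q)-f^\infty(z,q)|\le\epsilon_R(z)|q|^\alpha+CR^\alpha\mathbf 1_{\{q\ne0\}}. \tag{5.1}$$

Next, for every real $y$,

$$|f^\infty(z,yq)-f^\infty(z,w(z)q)|\le C|y-w(z)|\,|q|^\alpha. \tag{5.2}$$

Indeed, if $y$ and $w$ have the same sign, then $\big||y|^\alpha-|w|^\alpha\big|\le|w|^{\alpha-1}|y-w|$. Otherwise $|y|^\alpha+|w|^\alpha\le2|w|^{\alpha-1}|y-w|$. The factor $|w|^{\alpha-1}$ is read as $1$ if $\alpha=1$, and is bounded by assumption if $\alpha<1$.

We combine (5.1), (5.2), the bound $|v^k|^\alpha\le C(1+|v^k-w|)$ and the independence of $v^k$ and $\mathcal A_k$. This gives

$$\mathbb E|H(\cdot,v^k\partial_x\Lambda)-H_n|\le C\big(\mathbb E|v^k-w|+\epsilon_R\big)(1+h^{-1}\mathbf 1_L)+CR^\alpha(N^{-1}+\mathbf 1_L).$$

With $R=(N\wedge h^{-1})^{1/2}$, the right side is at most $C\,\mathbb E\,\mathcal M(v^k-w)+\rho_n$. By (4.2) and (4.3), the first condition in (4.4) holds.

### 5.2 Study of $F_n-F$

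We have $F_n-F=H_n-\gamma\kappa|w|^\alpha$ and $\mathbb E|H_n|\le C(1+h^{-1}\mathbf 1_L)$. For each $z$ with $0<t<T$, Proposition 3.7 and the symmetry of $\mathcal G$ give

$$\mathbb EH_n(z)\longrightarrow\gamma\,\mathbb Ef^\infty(z,w(z)\mathcal G)=\gamma\kappa(z)|w(z)|^\alpha .$$

Let $\varphi$ be bounded with compact support in $(0,T)\times\mathbb R^d$. By dominated convergence, $\mathbb E\int\varphi(F_n-F)\to0$.

We now bound the variance. By (3.7), $|H_n|\le Ch^{-1}(1+m/N)$. Let $z,z'$ be inner points.

- If their windows are disjoint, $H_n(z)$ and $H_n(z')$ are independent under $\mathbb P^*$. We apply Lemma 3.6 to each of them and to their product. Since their means are bounded, $|\operatorname{Cov}(H_n(z),H_n(z'))|\le Ch^{1/4}$.
- If their windows meet, the covariance is at most $Ch^{-2}$ in modulus. For a given $z$, such points $z'$ form a set of measure at most $Ch_th^d\le Ch^3$.

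Hence $\operatorname{Var}\int\varphi H_n\le Ch^{1/4}$, and $\mathbb E|\int\varphi(F_n-F)|\to0$.

### 5.3 Conclusion

Lemma 3.3, applied to $\Psi_n=F_n-F$, gives the second condition in (4.4). Lemma 4.1 ends the proof. ∎

## 6 Proof of Propositions 2.3 and 2.4

### 6.1 Study of $\mathbb E\|\partial_xu^k-\partial_xu\|_H^2$

Let $f$ be bounded and take $w=u$. Section 4.2 with $\alpha=0$ gives $\Delta_k\le C2^{-k}+o(1)$.

The functions $F^k-f_u$ are uniformly bounded. By Lemma 3.1, $v^k-u$ is then bounded by $C$ and varies by at most $Ch$ on a window. Hence (4.1) and Lemmas 3.4 and 3.5 with $j=2$ give $\mathbb E|\Theta^k|^2\le C\,\mathbb E\,\mathcal M(v^k-u)+\rho_n$. Therefore

$$\mathbb E\|\Theta^k\|_H^2\to0\qquad\text{as }n,k\to\infty. \tag{6.1}$$

It remains to study $\mathbb E\|v^k\partial_x\Lambda\|_H^2$. By independence, this is the weighted integral of $\mathbb E|v^k|^2\,\mathbb E|\partial_x\Lambda|^2$. We split it in three parts.

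- At inner points, $\mathbb E|\partial_x\Lambda|^2=\gamma_n(2)(\operatorname{tr}\Sigma+o(1))+o(1)$ by Proposition 3.7. The weighted integral of $\mathbb E|v^k|^2$ over these points tends to $\|u\|_H^2$.
- The spatial part of $L$ contributes at most $Ch^{-2}\cdot h\,a^{d-1}e^{-\mu a}$, which tends to $0$ by assumption.
- In the time layers, for $|x|_\infty<a-h$, we have $\mathbb ES\ge N/2\ge2\theta N$ because $K_t$ is even. Also $\operatorname{Var}S\le CN$, so $\mathbb P(S<\theta N)\le C/N$. By (3.7) and the Cauchy–Schwarz inequality, this part contributes at most $Ch_th^{-2}N^{-1/2}\to0$.

Thus
$$\mathbb E\|v^k\partial_x\Lambda\|_H^2=\gamma_n(2)\big(\operatorname{tr}\Sigma\,\|u\|_H^2+o(1)\big)+o(1).$$
By (6.1) and the Cauchy–Schwarz inequality, the error at step $k+1$ differs from this quantity by $o(1)(1+\gamma_n(2))$. This proves Proposition 2.3. ∎

### 6.2 Bound for the modified scheme

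Formulae (4.1) and (4.2) and Lemma 4.1 are unchanged. Take $w=u$. Since $\partial_x\Lambda=0$ on $\{S\ge\theta N\}$, we now have

$$|F^{k+1}-f_u|\le C\Theta^k+C\mathbf 1_{\{S<\theta N\}} .$$

The probability $\mathbb P(S<\theta N)$ is at most $C/N$ at inner points, and the $\omega$-measure of the other points tends to $0$. So (4.4) holds with $F_n=F=f_u$, and Lemma 4.1 proves Proposition 2.4. ∎

## References

[1] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73 (1967), 890–896.

[2] E. Bae and W. Polonik. Kernel smoothing on manifolds. arXiv:2601.16777.

[3] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31 (1960), 1015–1027.

[4] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95 (1984), 473–480.

[5] H. Biermé and A. Desolneux. On the perimeter of excursion sets of shot noise random fields. *Ann. Probab.* 44 (2016), 521–543.

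[6] D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar*, Vol. II. Pitman, 1982.

[7] R. J. DiPerna and A. J. Majda. Oscillations and concentrations in weak solutions of the incompressible fluid equations. *Comm. Math. Phys.* 108 (1987), 667–689.

[8] E. Gobet and C. Labart. Solving BSDE with adaptive control variate. *SIAM J. Numer. Anal.* 48 (2010), 257–277.

[9] E. Gobet and C. Labart. Solving BSDE with adaptive control variate. A note on the rate of convergence of the operator $\mathcal P^k$. HAL preprint hal-00373349.

[10] C. Labart and J. Lelong. A parallel algorithm for solving BSDEs. Application to the pricing and hedging of American options. arXiv:1102.4666.

[11] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. Amer. Math. Soc., 1968.

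[12] S. Tapiro-Moshe, Y. Aizenbud and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782.
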